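# Search-and-Rescue Rendezvous on Unknown Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rescuer and a lost player are placed on an unknown connected network with $m$ unlabelled edges and relaxation time $\tau$. The rescuer can retrace his steps and carries $k$ numbered gifts, which cannot be picked up again once dropped. We give one pair of strategies, depending only on $k$, under which the lost player finds a gift in expected time at most

$$\min\Big\{\frac{m\sqrt\tau}{k}+\Big(\frac{m^2\tau^2}{k}\Big)^{1/3}+\sqrt{m\tau},\ \ \frac{m^2}{k}+m\Big\}$$

times a power of $\log m$. The lost player simply walks at random. For $160\lceil\log_2m\rceil\le\tau\le m^2$, this time to find a gift is optimal in the worst case over networks, up to a power of $\log m$, even if both players have $k$ gifts and a map. When a meeting also ends the game, it remains optimal provided $k\ge\min\{\tau^{1/2},m^{1/2}\tau^{-1/4}\}$.

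## 1. Introduction

In rendezvous search, two players who cannot communicate move through a dark region and try to find each other quickly. Leone and Alpern [13] added the possibility of leaving a *gift*, such as a cache of water. Player I is lost and Player II is the rescuer. Their game $G_1$ ends when I meets II or comes upon a gift that II has dropped. In their game $G_2^{or}$ both players carry a gift, and finding either one suffices. They studied these games on the line and proposed studying them on arbitrary graphs. They also pointed to anonymous communication networks, where markers match publishers of information with consumers.

This paper treats arbitrary anonymous networks, of which the players have no map. We measure a network by its number of edges $m$ and by the relaxation time $\tau$ of its random walk, which is large when the network has long corridors or narrow exits. The players know neither quantity.

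Two simple plans give a first idea of the problem. In both, I walks at random. If II also walks at random, dropping gifts at regular intervals, then a few gifts give a time of about $m\sqrt\tau/k$. This plan cannot guarantee less than about $m^{1/2}\tau^{3/4}$, however many gifts there are, because II keeps returning to places he has already supplied. If the gifts are unlimited, II can instead mark every vertex and search depth first, which gives about $\sqrt{m\tau}$.

Between these extremes the gifts must also serve II as signposts, although he has too few to mark most of the places he visits. We determine the resulting trade-off. Put

$$F(m,\tau,k)=\min\Big\{\frac{m\sqrt\tau}{k}+\Big(\frac{m^2\tau^2}{k}\Big)^{1/3}+\sqrt{m\tau},\ \ \frac{m^2}{k}+m\Big\}.\tag{1}$$

Up to a power of $\log m$, a gift can be delivered in expected time $F$ on every network (Theorem 3). On some networks it cannot be delivered faster (Theorem 5). Table 1 shows the three regimes for $\tau\le m$.

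| Number of gifts | Time to find a gift | Time when $\tau=\sqrt m$ |
|---|---|---|
| $1\le k\le m^{1/2}\tau^{-1/4}$ | $m\sqrt\tau/k$ | falls from $m^{5/4}$ to $m^{7/8}$ |
| $m^{1/2}\tau^{-1/4}\le k\le\sqrt{m\tau}$ | $(m^2\tau^2/k)^{1/3}$ | falls from $m^{7/8}$ to $m^{3/4}$ |
| $k\ge\sqrt{m\tau}$ | $\sqrt{m\tau}$ | $m^{3/4}$ |

*Table 1. Optimal worst-case times, up to powers of $\log m$, for unlabelled edges and $160\lceil\log_2m\rceil\le\tau\le m$. If a meeting also ends the game, the last two rows remain optimal, and so does the first when $k\ge\sqrt\tau$.*

The lower bounds allow both players gifts and a map. So in the worst case, and up to logarithmic factors, the lost player can do no better than wander.

Our main tool is a procedure for spreading gifts (Proposition 4). A random walk of $t$ steps may cover only about $\sqrt t$ edges. With $k\le t$ gifts, the procedure supplies a region of about $\sqrt{kt}$ edges or more, unless it supplies the whole network. It tries each gift only a limited number of times as a point of departure, so the difficulty is to show that it does not die out behind a narrow exit. We prove this by coupling it with a fixed random set of landmarks and counting cuts. As a by-product, one agent who knows $m$ and has $k$ stationary markers can explore any network in about $m+m^2/k$ steps (Corollary 10).

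Section 2 reviews earlier work and Section 3 defines the games. Section 4 presents the strategies and Section 5 analyses the spreading procedure. Section 6 constructs the hard networks. Sections 7 and 8 apply these results to prove the two theorems.

## 2. Literature Review

The rendezvous problem was formalized by Alpern [1] and solved for distinguishable players on the line by Alpern and Gal [2]. Baston and Gal [5] let the players mark their starting points. Gifts dropped at chosen times are due to Leone and Alpern [13].

Anderson and Weber [3] obtained a meeting time of order $\sqrt n$ on the complete graph with $n$ vertices when messages can be left. Eguchi, Kitamura and Izumi [10] extended sublinear rendezvous to graphs of large minimum degree, for adjacent starting points and visible vertex names. Deterministic rendezvous with tokens or footprints is studied in [9, 17], and deterministic rendezvous in general is surveyed in [15].

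The two simple plans of the introduction rest on known facts about random walks. Barnes and Feige [4] bounded the number of edges covered by a short walk. Oliveira and Peres [14] proved a hitting-time bound of order $m\sqrt\tau$, which is the upper bound for $k=1$. Peres, Sauerwald, Sousi and Stauffer [16] bounded the time until two random trails cross on a regular graph by $\sqrt n$ times the $3/4$ power of the uniform mixing time.

The closest method is that of Broder, Karlin, Raghavan and Upfal [8]. They test connectivity in time about $m^2/k$ using $k$ random landmarks. Their algorithm samples vertices of the whole graph and jumps to them, which a walking player cannot do. We borrow their landmarks, but only for the analysis. Beame et al. [6] proved lower bounds of order $m^2/k$ for error-free automata with $k$ unmovable pebbles.

Our proof also uses a Poisson cloud of killed walks, similar to Bowen's finitary random interlacements [7], and Karger's method of proving connectivity by counting cuts [11].

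## 3. Formalization of the Problems

A network is a finite connected graph with $m\ge2$ edges. Parallel edges are allowed and loops are not. Time is discrete, and in each step a player stays still or crosses one edge. He sees the degree of his vertex and the gifts lying there, and he can tell his own gifts apart. A dropped gift stays where it is. Players may randomize and have unlimited memory.

Vertices and edges carry no labels, but a player can retrace his route. Formally, he moves in his *route tree*. Its nodes are the walks from his starting vertex that never return at once along the edge just used. Each node lies over the last vertex of its walk. The children of a node are presented to him in a uniformly random order, independently for all nodes and both players. Our strategies only choose random edges and retrace steps, so they also work under any fixed local numbering of the edges.

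In $G_1$ only II has gifts, $k\ge1$ of them. In $G_2^{or}$ each player has $k$. Either game ends when the players are at the same vertex or one finds a gift of the other. In the *gifts-only* version the players cannot see each other, so a gift must be found.

Write $\ell=\lceil\log_2m\rceil$. We write $X\lesssim Y$ if $X\le C\ell^{C}Y$ for an absolute constant $C$. The letters $c,C$ and the symbol $O(\cdot)$ involve absolute constants only.

The *random walk* stays still with probability $1/2$ and otherwise crosses a uniformly chosen incident edge. Let $P$ be its transition matrix. The relaxation time $\tau\ge1$ is the inverse of its spectral gap. Put

$$\|f\|^2=\sum_v\deg(v)f(v)^2,\qquad \mathcal E(f)=\sum_{\text{edges }uv}(f(u)-f(v))^2 .$$

Then $\tau$ is the least number such that $\|f\|^2\le\tau\mathcal E(f)/2$ whenever $\sum_v\deg(v)f(v)=0$.

Fix $\theta\ge2$. A *killed walk* is a random walk that dies with probability $1/\theta$ before each step. Let $h_A(x)$ be the probability that a killed walk from $x$ visits the set $A$, counting time $0$. Define

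$$g(x,y)=\sum_{n\ge0}(1-1/\theta)^n\frac{P^n(x,y)}{\deg y},\qquad \operatorname{cap}(A)=\sum_v\deg(v)h_A(v)\le2m .$$

The function $g$ is symmetric and satisfies

$$\sum_y\deg(y)g(x,y)=\theta,\qquad g(x,y)=h_{\{y\}}(x)\,g(y,y).\tag2$$

The next two lemmas are standard (compare [14]).

**Lemma 1.** We have $\tau\le16m^2$, and $g(x,x)\le\min\{\sqrt{2\theta},4\sqrt\tau\}+\theta/(2m)$ for every $x$.

**Proof.** Let $f$ have mean zero, and suppose $f(x)>0$. Sum the differences of $\max(f,0)^2$ along a simple path from $x$ to a vertex where $f\le0$. Cauchy–Schwarz gives

$$f(x)^2\le\|f\|\sqrt{2\mathcal E(f)}.\tag3$$

By symmetry (3) holds at every vertex. Summing it with weights $\deg x$ gives $\|f\|^2\le8m^2\mathcal E(f)$, so $\tau\le16m^2$.

Now take $f=g(\cdot,x)-\theta/(2m)$, which has mean zero. Applying $I-(1-1/\theta)P$ to it gives $\mathbf 1_x/\deg x-1/(2m)$. Taking the inner product with $f$, we get

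$$f(x)=\|f\|^2/\theta+(1-1/\theta)\mathcal E(f)/2\ \ge\ \|f\|^2/\theta+\mathcal E(f)/4 .$$

Hence the right side of (3) is at most $\sqrt{2\theta}\,f(x)$. It is also at most $\sqrt\tau\,\mathcal E(f)\le4\sqrt\tau f(x)$. ∎

**Lemma 2.** From any vertex, the expected time for the random walk to reach a nonempty set $A$ is at most

$$(\tau\ln4m+\theta)\,\frac{4m}{\operatorname{cap}(A)}.$$

It is at most $16\theta$ if $h_A\ge1/16$ everywhere. It is always $O(\ell m\sqrt\tau)$.

**Proof.** After $\lceil\tau\ln4m\rceil$ steps the walk is at each $v$ with probability at least $\deg(v)/(4m)$. Continue it for one lifetime of a killed walk. This round reaches $A$ with probability at least $\operatorname{cap}(A)/(4m)$ and has mean length at most $\tau\ln4m+\theta$. Wald's identity gives the first bound. Rounds without the initial steps give the second. For the third take $\theta=2\tau$ and $y\in A$. By (2) and Lemma 1, $\operatorname{cap}(A)\ge\theta/g(y,y)\ge c\sqrt\tau$. ∎

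## 4. Upper bounds for the games

The rescuer uses the following procedure. Its parameters are $\theta\ge2$, a number $\sigma\in[1,\theta]$, and positive integers $s$ and $L$. Within a run he ignores the gifts of earlier runs.

**Procedure SPREAD$(\theta,\sigma,s,L)$.** Start with an empty stack.

1. Drop a gift at the current vertex $y$.
2. Make a Poisson number of *trials*, with mean $L^2\sigma\deg y$. A trial is a killed walk from $y$, abandoned if it is at a gift at any positive time. If it dies first, its endpoint is a *candidate*. Put each candidate on the stack, together with the route to it. Return to $y$ after every trial.
3. Remove the top candidate from the stack and go to it. *Test* it by running $L$ killed walks from it, returning after each. If fewer than half of them visit a gift, go to step 1. Otherwise repeat step 3.

Stop as soon as $s$ candidates have been produced, or step 3 finds the stack empty, or $32sL\theta$ time steps have passed. At most $s$ gifts are dropped.

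**The strategy pair.** Player I follows the random walk. Player II drops one gift at his starting vertex and then works in phases $j=1,2,\dots$. In phase $j$ he sets

$$s=\min\{2^j,\lfloor k/(8j^3)\rfloor\},\qquad\theta=2^{j+1}/s,\qquad L=C_0j,$$

where $C_0$ is a large absolute integer. If $s\ge1$, he runs SPREAD once for each $\sigma\in\{\theta,\theta/2,\theta/4,\dots\}$ with $\sigma\ge1$. There are at most $j+2$ runs. He then waits until the phase has lasted $64(j+2)L2^j$ steps.

If $k<8$ he uses one gift. Otherwise he uses at most $1+\sum_j(j+2)k/(8j^3)\le k$.

**Theorem 3.** On every network with $m$ edges and relaxation time $\tau$, from every pair of starting vertices and for every $k\ge1$, these strategies make Player I find a gift in expected time $\lesssim F(m,\tau,k)$.

The bound therefore holds for $G_1$, for $G_2^{or}$, and for their gifts-only versions. It is proved in Section 7.

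## 5. Spreading the gifts when the parameters are known

**Proposition 4.** There is an absolute constant $C$ with the following property. Suppose $L\ge C\ln m$ and $g(x,x)\le\sigma$ for all $x$. Then, with probability at least $1-m^{-3}$, the set $A$ of gifts dropped by SPREAD$(\theta,\sigma,s,L)$ satisfies at least one of:

- **(a)** $\operatorname{cap}(A)\ge s\theta/(16L^2\sigma)$;
- **(b)** $h_A(x)\ge1/16$ for every vertex $x$.

We use the cut-counting theorem of Karger and Stein [12]. *If every cut of a graph with $n$ vertices and nonnegative edge weights has weight at least $w_0>0$, then for each integer $i\ge1$ at most $n^{2i}$ cuts have weight at most $iw_0$.*

**Proof.** Call the run without the limits on candidates and time the *full run*. It terminates almost surely, since a candidate that already holds a gift always fails its test. The actual run is an initial part of it.

*Step 1: the candidates.* Let $y_1,y_2,\dots$ be the successive gifts. Put $A_j=\{y_1,\dots,y_j\}$ and $h_j=h_{A_j}$, with $h_0=0$. Let $\eta_j(v)$ be the probability that a killed walk from $v$ visits $A_j$ and does so first at $y_j$. By the Markov property,

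$$h_j(v)-h_{j-1}(v)=\eta_j(v)\,\bigl(1-h_{j-1}(y_j)\bigr).\tag4$$

Reversing paths shows that a trial from $y_j$ yields the candidate $v$ with probability $\deg(v)\eta_j(v)/(\theta\deg y_j)$. So, given the past, the candidates produced from $y_j$ form a Poisson process on the vertices, listed in random order, with means

$$\alpha\deg(v)\eta_j(v),\qquad\alpha=L^2\sigma/\theta\le L^2.\tag5$$

*Step 2: time and tests.* Each forward step of a trial or test is preceded by a coin toss that causes death with probability $1/\theta$. At most $2sL$ deaths occur up to the $s$-th candidate. By Chernoff's bound this takes at most $8sL\theta$ tosses, except with probability $e^{-L}$. The candidates are visited depth first, so each forward step is walked at most four times. Hence, outside this exception, the time limit does not interrupt the run.

Say that a test *errs* if it accepts a vertex where the current $h_j$ is at least $3/4$, or rejects one where it is at most $1/4$. By Hoeffding's inequality this has probability at most $e^{-L/8}$. The full run drops at most $m+1$ gifts, so by (5) it makes at most $4m^2L^2$ tests in expectation. Thus some test errs with probability at most $4m^2L^2e^{-L/8}$.

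*Step 3: many candidates imply (a).* Let $N_j$ be the number of candidates from $y_j$ in the full run, and let $\mu_j$ be its conditional mean. If no test errs, (4) and (5) give

$$\mu_j\le4\alpha\bigl(\operatorname{cap}(A_j)-\operatorname{cap}(A_{j-1})\bigr).$$

The process $\exp\sum_{i\le j}(N_i-2\mu_i)$ is a supermartingale. So, except with probability $e^{-L}$, we have $\sum_{i\le j}N_i\le2\sum_{i\le j}\mu_i+L$ for all $j$. If the run stops with $s$ candidates, it follows that

$$s\le8\alpha\operatorname{cap}(A)+L.$$

For $s\ge2L$ this gives (a). For $s<2L$, (a) already follows from $\operatorname{cap}(A_1)\ge\theta/\sigma$.

It remains to show that the full run ends with (b). From now on $A$ denotes its final set of gifts.

*Step 4: landmarks.* Place a Poisson number of *landmarks* at each vertex $v$, with mean $(L\sigma/\theta)\deg v$. Give each landmark $L$ independent killed walks starting from its location. Say that it is *caught by $y_j$* if one of these walks visits $y_j$ and none visits $A_{j-1}$.

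We construct the gifts and candidates of the full run so that every landmark caught by $y_j$ is a candidate from $y_j$. Classify the landmarks by their location and by the set of vertices their walks visit. The class sizes are independent Poisson variables. Before stage $j$ we have examined only the classes that meet $A_{j-1}$. Hence, given the past, the landmarks caught by $y_j$ form a Poisson process whose mean at $v$ is

$$\frac{L\sigma}{\theta}\deg(v)\Big[(1-h_{j-1}(v))^L-(1-h_j(v))^L\Big]\le\alpha\deg(v)\eta_j(v),$$

by (4). Add further Poisson candidates to bring the means up to (5). These further candidates, the orderings and the tests are all drawn from a source of randomness $U$ independent of the landmarks. The resulting run has the correct law.

For a set $Z$ of landmarks put

$$f_Z(x)=\frac1{2L\sigma}\sum_{b\in Z}g(x,b),$$

and let $B$ be the set of all landmarks. By (2), the Poisson sum $\sum_{b\in B}g(x,b)/\sigma$ has mean $L$ and terms in $[0,1]$. By Chernoff's bound, except with probability $2(m+1)e^{-L/8}$,

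$$1/4\le f_B(x)\le1\quad\text{for all }x.\tag6$$

Condition on landmark locations satisfying (6). Summing (6) with weights $\deg x$ gives $1\le|B|\le4Lm$.

*Step 5: every cut of the landmarks is heavy.* Give each pair $b,b'$ of landmarks the weight $g(b,b')/(2L\sigma)$. For $\emptyset\ne Z\ne B$ and $Z'=B\setminus Z$, the weight of the cut is

$$w(Z)=\sum_{b'\in Z'}f_Z(b')=\sum_{b\in Z}f_{Z'}(b).$$

We claim that $w(Z)\ge1/8$. This is clear if $f_Z\ge1/8$ everywhere or $f_{Z'}\ge1/8$ everywhere. Otherwise, by (6), the set $\{f_Z\ge1/8\}$ is nonempty and omits some vertex. Since the network is connected, some edge $xx'$ then has $f_Z(x)\ge1/8$ and $f_{Z'}(x')\ge1/8$.

A killed walk from $b$ crosses this edge from $x$ to $x'$ at least $g(b,x)/4$ times in expectation. Given that it crosses once, the expected number of such crossings is at most $1+g(x',x)/2\le3\sigma/2$. So it crosses with probability at least $g(b,x)/(6\sigma)$. Restarting it at $x'$ gives

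$$g(b,b')\ge\frac{g(b,x)\,g(x',b')}{6\sigma}.$$

Summing over $b\in Z$ and $b'\in Z'$, we get $w(Z)\ge(L/3)f_Z(x)f_{Z'}(x')\ge L/192\ge1/8$.

*Step 6: every landmark is caught.* Suppose no test errs and the set of caught landmarks is $Z$. Each of them was tested, so $h_A\ge1/4$ on $Z$. Stopping a killed walk when it first visits $Z$, and using $f_Z\le1$, shows that $f_Z\le h_Z$. Therefore

$$h_A\ge f_Z/4\quad\text{everywhere.}\tag7$$

Fix $Z$ with $\emptyset\ne Z\ne B$. Let $A(Z)$ be the final set of gifts obtained from the same $U$ after deleting all landmarks outside $Z$. It is independent of the walks of the deleted landmarks. If the caught set is exactly $Z$, then $A=A(Z)$ and none of those walks visits $A(Z)$. By (7),

$$\Pr(\text{the caught set is }Z\text{ and no test errs})\le\prod_{b'\notin Z}\bigl(1-f_Z(b')/4\bigr)^L\le e^{-Lw(Z)/4}.$$

By Step 5 and the cut-counting theorem, at most $2|B|^{2(i+1)}$ sets $Z$ have $i/8\le w(Z)<(i+1)/8$. So these probabilities sum to at most

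$$\sum_{i\ge1}2\bigl((4Lm)^4e^{-L/32}\bigr)^i .$$

The empty set is also unlikely to be the caught set. By (2) and (6), $\sum_bh_1(b)\ge L/2$, so $y_1$ catches no landmark with probability at most $e^{-L^2/2}$.

In the remaining case $Z=B$, and (6) and (7) give (b). For large $C$, the exceptional probabilities in all six steps total at most $m^{-3}$. ∎

## 6. Bounding the optimal solutions from below

**Theorem 5.** Let $k\ge1$ and $160\ell\le\tau\le m^2$. There is a network with at most $m$ edges and relaxation time at most $\tau$ on which every strategy pair has, from some pair of starting vertices, expected time $\gtrsim F(m,\tau,k)$ in the gifts-only version of $G_2^{or}$. The strategies may depend on the network. The same holds for $G_2^{or}$ itself if $k\ge\min\{\tau^{1/2},m^{1/2}\tau^{-1/4}\}$.

We build the networks here and choose their parameters in Section 8. Let $d,r,\lambda$ be positive integers with $r\ge4d$.

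- An *arm* is a path of length $\lambda$ with every edge doubled. Its interior vertices have degree 4.
- A *block* consists of $r$ arms that share one end, the *hub*. Their other ends are the *tips*.
- The network $Q(d,r,\lambda)$ has $N=2^d$ blocks, indexed by $\{0,1\}^d$. When two indices differ only in coordinate $i$, an edge joins the tips of the $i$-th arms of the two blocks. These arms are *links*, and all others are dead ends.

The translations of $\{0,1\}^d$ act on the network by automorphisms.

**Proposition 6.** $Q(d,r,\lambda)$ has at most $3Nr\lambda$ edges and relaxation time at most $40r\lambda^2$.

**Proof.** There are $N(2r\lambda+d/2)$ edges. Given $f$, let $\tilde f$ equal, on each block, the value of $f$ at its hub. Let $\bar f$ be the average of the hub values. Cauchy–Schwarz along each arm gives $\|f-\tilde f\|^2\le2\lambda^2\mathcal E(f)$.

Neighbouring hubs are joined by edge-disjoint paths of length at most $3\lambda$. The degrees in a block sum to at most $5r\lambda$, and the Laplacian of the hypercube has spectral gap 2. Hence $\|\tilde f-\bar f\|^2\le\frac{15}2r\lambda^2\mathcal E(f)$. Together these give $\|f-\bar f\|^2\le19r\lambda^2\mathcal E(f)$. ∎

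Now consider one player, alone in the network, who starts at a hub and moves for $t\ge1$ steps. He *probes* an arm when he visits its tip for the first time and does so from inside the arm. Put

$$\Lambda=\ln(200t^2),\qquad q_0=162\Lambda\Big(\frac t{\lambda^2}+\frac{\sqrt{t\min(k,t)}}{\lambda}\Big),\qquad b_0=1+\frac{600\,d\,q_0}{r}.$$

**Proposition 7.** Whatever his strategy, with probability at least $0.98$ he makes at most $q_0$ probes and visits at most $b_0$ blocks.

**Proof.** We first show that he moves slowly wherever he sees nothing. A node of the route tree over an interior vertex has three children. One of them, in a uniformly random position, reverses the direction of travel along the arm.

Let $x$ be the $i$-th new node that he visits. Define a *phantom run* in which, at $x$ and at all its descendants, he is always shown degree 4 and no gift. Gifts dropped at these nodes vanish in the phantom run. This run does not depend on the orderings at $x$ and below. Use those orderings to assign displacements to the descendants of $x$, as if the arm were infinite.

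For a fixed descendant at depth $n$ below $x$, the displacement is $\xi_1+\dots+\xi_n$. Here $\xi_j=\pm1$, and the sign changes independently with probability $1/3$ at each step. The differences $\xi_j-\xi_{j-1}/3$ sum to a martingale $M_n$, and $|\xi_1+\dots+\xi_n|\le\frac32|M_n|+1$. By the Azuma–Hoeffding inequality, the displacement exceeds $4\sqrt{n\Lambda}$ in absolute value with probability at most $2e^{-\Lambda}$. There are at most $t$ choices of $i$, and each phantom run visits at most $t$ descendants. So with probability at least $0.99$, no visited descendant in any phantom run exceeds this bound. Assume this event.

Take a stretch of $u$ consecutive interior vertices of a probed arm that receives no gift up to time $t$. The branch of the route tree leading to the probe contains a node $x$ over a middle vertex of the stretch. Let $z$ be the first visited descendant of $x$ lying outside the stretch. The real and phantom runs agree up to the move to $z$, and $z$ has displacement at least $u/2$. So the branch from $x$ to $z$ contains at least $u^2/(64\Lambda)$ visited nodes over the stretch.

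Suppose there are $q$ probed arms, and $k'\le\min(k,t)$ of their interior vertices hold gifts. The other interior vertices form at most $q+k'$ stretches, whose squared lengths sum to at most $64\Lambda t$. Also $q+k'\le t$. By Cauchy–Schwarz,

$$q\lambda\le q+k'+8\sqrt{\Lambda t(q+k')}\le9\sqrt{\Lambda t(q+k')}.$$

Considering $q\ge k'$ and $q<k'$ separately gives $q\le q_0$.

Next we count blocks. Each new block is entered through a link that has been probed. Permuting the arms at each hub independently at random gives an isomorphic network. We may therefore reveal the type of an arm only when its tip is first visited.

If at least $r/2$ tips of a block are unvisited, a probe there finds a link with conditional probability at most $2d/r$. If fewer are unvisited, the block has already received at least $r/2-d\ge r/4$ probes. During the first $q_0$ probes at most $4q_0/r$ blocks reach this state, and each has $d$ links. So the first $q_0$ probes find at most $6dq_0/r$ links in expectation. Markov's inequality completes the proof. ∎

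**Proposition 8.** Start the players at independent uniformly chosen hubs. The probability that $G_2^{or}$ ends by time $t$ is at most each of

$$0.04+\frac{3b_0^2}N\qquad\text{and}\qquad0.04+\frac{2kb_0}N+\frac{4(t/\lambda+1)}N.\tag8$$

Both bounds hold for the gifts-only version, where the last term may be omitted.

**Proof.** Until the game ends, each player moves as if alone. His run is a uniformly random translate of a run from the origin. Condition on the two untranslated runs. With probability at least $0.96$, each visits at most $b_0$ blocks. A given block of one run coincides with a given block of the other with probability $1/N$.

At most $2b_0\min(b_0,k)$ pairs consist of a block visited by one player and a block holding a gift of the other. In $\lambda$ consecutive steps a player is in at most two blocks. So at most $\min\{b_0^2,4(t/\lambda+1)\}$ pairs of blocks are occupied simultaneously. Summing over these pairs gives (8). ∎

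## 7. Application of Proposition 4

**Proof of Theorem 3.** By Lemma 1, $F\ge cm\sqrt\tau/k$. If $k<\ell^6$ or $m$ is bounded, the first gift therefore suffices, by Lemma 2. So assume that $k\ge\ell^6$ and $m$ is large.

Let $t=2^j$ be the least power of two with $t\ge\ell^8F$. Since $\sqrt m\le F\le2m^2$, the index $j$ is of order $\ell$. Phase $j$ ends by time $O(j^2t)\lesssim F$. In this phase $L\ge C\ln m$ if $C_0$ is large enough, and

$$s\ge c\min(t,k/\ell^3),\qquad\theta=2t/s.$$

Consider the run with the smallest $\sigma$ that is at least $\max_xg(x,x)$. It exists because $g\le\theta$. By Lemma 1,

$$\sigma=O\bigl(\sqrt{\min(\theta,\tau)}+\theta/m\bigr).$$

Apply Proposition 4 to this run, and bound the time that I needs after the phase ends. His walk is independent of the gifts. The exceptional event contributes $m^{-3}O(\ell m\sqrt\tau)=O(1)$. In case (b) he needs at most $16\theta\le32t$ steps in expectation. It remains to treat case (a).

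Suppose first that $F=m^2/k+m$. Then $ts\ge c\ell^5m^2$ and $s\ge c\ell^3$, so

$$\frac{s\theta}{16L^2\sigma}\ge\frac{c\min(\sqrt{ts},\,sm)}{\ell^2}>2m .$$

Thus (a) is impossible.

Suppose instead that $F$ is the first expression in (1). Then $t\ge m\sqrt\tau/k$, $t^3\ge m^2\tau^2/k$ and $t^2\ge m\tau$. By Lemma 2, in case (a) Player I needs expected time $\lesssim(\tau+\theta)m\sigma/t$. If $\theta\le\tau$, then $\sigma=O(\sqrt\theta)$ and this time is

$$\lesssim\frac{m\tau}{\sqrt{ts}}\lesssim\frac{m\tau}t+\frac{m\tau}{\sqrt{tk}}\lesssim t .$$

If $\theta>\tau$, it is

$$\lesssim\frac{m\sqrt\tau+\theta}{s}\lesssim\frac{m\sqrt\tau}k+\frac{m\sqrt\tau}t+t\lesssim t .$$

Since $t\lesssim F$, the theorem follows. ∎

The same bound holds when the gifts are only markers and the players must actually meet.

**Corollary 9.** If II has $k$ numbered markers, the players can meet on every network in expected time $\lesssim F(m,\tau,k)$.

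**Proof.** Player I stops at the first marker he finds. After each phase, II tours the part of his route tree visited so far. Phase $j$ and its tour can be scheduled to end at a fixed time of order $j^22^j$, so the proof of Theorem 3 is unaffected. If I stops at time $T$, the next complete tour finds him by time $O(T+1)$. ∎

The procedure can also find a lost player who cannot move.

**Corollary 10.** An agent who knows $m$ and has $k\ge1$ identical stationary markers can, in expected time $\lesssim m+m^2/k$, traverse every edge with probability at least $1-1/m$.

**Proof.** If $k\le\ell^3$ or $m$ is bounded, a random walk of $O(\ell m^2)$ steps suffices [4]. Otherwise run SPREAD once, with

$$s=\min(k,m\ell^3),\quad\theta=2(m\ell^3/s)^2,\quad\sigma=\min(\theta,3\sqrt\theta),\quad L=\lceil C\ln m\rceil .$$

Here $\theta\le2m^2$, so $g\le\sigma$ by Lemma 1. The bound in (a) exceeds $2m$, so (b) holds with probability at least $1-m^{-3}$.

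Now revisit each marker and make a fresh set of trials as in step 2, with the final set $A$. By path reversal, these trials have $L^2\sigma\deg(x)h_A(x)$ opportunities to step from $x$, in expectation. Their expected total length is thus at most $2mL^2\sigma\lesssim m^2/s$. As in Step 5, the number of trials that cross a given edge is Poisson with mean at least $(L^2\sigma/16)/(6\sigma)=L^2/96$. A union bound over the edges finishes the proof. ∎

## 8. Application of Proposition 8

**Proof of Theorem 5.** We may assume that $m$ is large. Put

$$M=\frac m{3072\ell},\qquad\rho=\min\Big\{\frac\tau{160\ell},M^2\Big\}.$$

Then $F(m,\tau,k)\lesssim F(M,\rho,k)$. Let $v,u$ be real numbers with

$$1\le u\le v\le M,\qquad uv\le\rho.$$

Set $\lambda=\lfloor u\rfloor$, $a=\lfloor v/u\rfloor$ and $r=4\ell a$, so that $v/4\le a\lambda\le v$. Let $N=2^d$ be the largest power of two not exceeding $256M/(a\lambda)$. Then $N\ge128M/v\ge128$ and $d\le\ell$. By Proposition 6, $Q(d,r,\lambda)$ has at most $m$ edges and relaxation time at most $\tau$. Also $b_0\le1+150q_0/a$.

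Let $T$ be the expected duration from random hubs. If a bound in (8) is at most $1/2$, then $T\ge t/2$. The first bound is at most $1/2$ when $q_0\le a\sqrt N/750$. All the times we use are polynomial in $m$, so $\Lambda=O(\ell)$. Bounding $\min(k,t)$ by $t$ and by $k$ in turn gives, for both versions of the game,

$$T\gtrsim\sqrt{Mv}+\min\{u\sqrt{Mv},\ Mv/k\}.\tag9$$

Put $v^*=(k^2\rho^2/M)^{1/3}$. The three terms of the first expression for $F(M,\rho,k)$ are $M\sqrt\rho/k$, $Mv^*/k$ and $\sqrt{M\rho}$. The second is at least the third exactly when $v^*\le\rho$. There are four cases.

1. **$\rho\le M$ and $v^*\ge\rho$.** The third term is the largest. Take $v=\rho$ and $u=1$. Then (9) gives $T\gtrsim\sqrt{M\rho}$.

2. **$\rho>M$ and $v^*\ge M$.** Here $\rho\ge M^2/k$. Take $v=M$ and $u=\rho/M$. Then (9) gives $T\gtrsim M+M^2/k$.

3. **$\sqrt\rho\le v^*\le\min(\rho,M)$.** The second term is the largest. Take $v=v^*$ and $u=\rho/v^*$. Both entries of the minimum in (9) equal $Mv^*/k$.

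4. **$v^*<\sqrt\rho$.** The first term is the largest. Take $v=u=\sqrt\rho$, so that $a=1$ and $N\ge128k^2$. If $t\le c\lambda^2N/(k\ell^2)$, then $q_0\le N/(1500k)$, and hence $2kb_0/N\le0.22$. For the gifts-only game, the second bound in (8) gives $T\gtrsim M\sqrt\rho/k$.

It remains to allow meetings in case 4. The last term of (8) is below $0.08$ when $t\le\lambda N/100$. Hence $T\gtrsim\min\{m\sqrt\tau/k,\ m\}$, which suffices if $k\ge\sqrt\tau$. On the same network, (9) gives $T\gtrsim\min\{m^{1/2}\tau^{3/4},\ m\sqrt\tau/k\}$, which suffices if $k\ge m^{1/2}\tau^{-1/4}$. ∎

The network of case 4 also shows why the gifts must be used as signposts. If neither player's moves depend on seeing his own gifts, Proposition 7 applies with $k=0$. The first bound in (8) then gives $T\gtrsim m^{1/2}\tau^{3/4}$, for any number of gifts.

Three questions remain open. We have not determined the logarithmic factors. When meetings count and $k<\min\{\tau^{1/2},m^{1/2}\tau^{-1/4}\}$, our bounds do not match. Finally, Proposition 7 uses the absence of edge labels, and we do not know whether Theorem 5 holds when the edges at each vertex carry fixed local numbers.
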